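# Chaining in Time: Online Nonparametric Regression with Few Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online regression with the square loss on individual sequences, when the forecaster may replace its prediction function only $K$ times in $T$ rounds. We determine the trade-off between $K$ and the regret, up to logarithmic factors, for every class of functions with values in $[-1/2,1/2]$ and observations in $[-1,1]$. In particular, the minimax regret is nearly attained with about as many updates as the regret itself: $T^{1/3}$ updates for Lipschitz functions on $[0,1]$, and polylogarithmically many for finite classes. Our forecaster is explicit and randomized, and rests on a chaining decomposition of the time axis. Randomization is essential. On convex classes no deterministic forecaster does substantially better than mini-batching, which needs almost $T$ updates in the Lipschitz example. We also give a polynomial-time version for Hölder balls.

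## 1 Introduction

A sequence $(x_t,y_t)_{t\le T}$ in $\mathcal X\times[-1,1]$ is fixed in advance and disclosed round by round. At round $t$ the forecaster sees $x_t$, selects a function $\hat f_t:\mathcal X\to\mathbb R$, predicts $\hat f_t(x_t)$, and then sees $y_t$. Its regret against a nonempty class $\mathcal F\subseteq[-1,1]^{\mathcal X}$ is
$$
\mathrm{Reg}_T(\mathcal F)=\sum_{t=1}^T\big(y_t-\hat f_t(x_t)\big)^2-\inf_{f\in\mathcal F}\sum_{t=1}^T\big(y_t-f(x_t)\big)^2 .
$$
We write $R_n$ for the minimax regret at horizon $n$. Rakhlin and Sridharan (2014) bounded $R_n$ by entropy integrals, and Gaillard and Gerchinovitz (2015) attained such a bound with an explicit chaining forecaster.

That forecaster changes its function after every observation. Under realizability much less is needed: a classifier may be updated only when it errs, so its number of updates is at most its mistake bound (Littlestone, 1988). We show that this principle survives in regression with arbitrary observations, with the regret in the role of the mistake bound.

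Say that a *switch* occurs at round $t\ge2$ if $\hat f_t\ne\hat f_{t-1}$. Let $R(T,K)$ be the minimax expected regret of randomized forecasters that never make more than $K$ switches. Our main result (Theorem 4) is that, for every $\mathcal F\subseteq[-1/2,1/2]^{\mathcal X}$ and every $1\le n\le T$,
$$
\begin{aligned}
K\le R_n/8\quad&\Longrightarrow\quad R(T,K)\ge \frac{T}{4n}\,R_n,\\
K\ge C(1+R_n)\log^{11/2}(2T)\quad&\Longrightarrow\quad R(T,K)\le C\,\frac Tn\,(1+R_n)\log^{3/2}(2T).
\end{aligned}\tag{1}
$$
Neither convexity nor total boundedness is assumed. The case $n=T$ says that about $R_T$ switches suffice for a regret of about $R_T$.

Let $R^{\det}(T,K)$ be the same quantity for deterministic forecasters. For convex classes we show that it is of order $(T/K)R_K$, up to logarithmic factors, once $R_K$ exceeds a power of $\log K$ (Theorem 5).

Suppose for instance that $\mathcal F$ is convex and that $R_n$ is of order $n^a$ with $0<a<1$. Then, up to logarithmic factors and for $1\le K\le T$,
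$$
R(T,K)\approx T^a+T\,K^{1-1/a},\qquad R^{\det}(T,K)\approx T\,K^{a-1}.\tag{2}
$$
Hölder balls of regularity $\beta$ on $[0,1]^d$ correspond to $a=\max\{d/(2\beta+d),\,1-\beta/d\}$. For Lipschitz functions on $[0,1]$, the two rates are $T^{1/3}+T/K^2$ and $T/K^{2/3}$.

### 1.1 Why mini-batches and lazy sampling fall short

The simplest way to limit switches is to update once every $T/K$ rounds (see, e.g., Arora et al., 2012). The regret is then of order $(T/K)R_K$, which matches $T^a$ only when $K$ is of order $T$.

A better way is to sample from exponential weights and to resample as rarely as the change in distribution allows. For strongly convex losses in fixed dimension, couplings of this kind give a regret of order $T/K^2$ up to logarithms (Sherman and Koren, 2021). Logarithmic regret on a single real parameter thus takes about $\sqrt T$ switches. A Lipschitz function has $T^{1/3}$ effective parameters, each observed $T^{2/3}$ times, which leads to $T^{2/3}$ switches. To reach (1), we must aggregate experts with constant regret and polylogarithmically many switches.

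### 1.2 Chaining along the time axis

Let $r_t$ be the advantage of an expert over a reference function, and let $S$ be its sum over a short stretch of rounds. The exponential weight of the expert is multiplied by $e^{\eta S}\approx1+\eta S+\eta^2S^2/2$. A frozen coefficient earns the linear term. The quadratic term contains the products $r_sr_t$ with $s<t$, which the usual forecaster earns by moving at every round.

We group the pairs $(s,t)$ according to the smallest dyadic interval $I$ that contains both:
$$
S^2=\sum_t r_t^2+2\sum_{\text{scales}}\ \sum_{I}S(I^-)\,S(I^+).
$$
Here $I^-$ and $I^+$ are the two halves of $I$. Each product is earned by a bet that stays constant on $I^+$. At each scale we place this bet on *one* random interval and amplify it accordingly, so that a scale costs two switches.

Amplification creates variance, which the square loss penalizes. We therefore let the stakes grow slightly from coarse to fine scales. The sum then fails to telescope exactly, and the surplus pays for the variance on every sequence.

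### 1.3 Related work and contributions

**Limited switching.** For experts with arbitrary bounded losses, see Kalai and Vempala (2005), Geulen et al. (2010) and Altschuler and Talwar (2018). There, optimal regret requires about $\sqrt T$ switches. For convex losses, see Anava et al. (2015), Sherman and Koren (2021) and Agarwal et al. (2023). Chen et al. (2020) proved that mini-batching is optimal for convex Lipschitz losses against adaptive adversaries; Theorem 5 is a class-by-class counterpart for regression. Logarithmically many updates are known to suffice in stochastic linear models (Abbasi-Yadkori et al., 2011). The nonparametric forecasters of Gaillard and Gerchinovitz (2015) and Liautaud et al. (2025) update at every round.

**Borrowed tools.** Keeping the terms of a telescoping sum at random and reweighting them is the debiasing method of Rhee and Glynn (2015). Prediction on a random dyadic window appears in Drucker (2013) and Qiao and Valiant (2019). Our history-dependent experts follow Ben-David et al. (2009) and Rakhlin et al. (2015). The dimension used in Section 3, and its use in lower bounds on $R_n$, follow Jia et al. (2025).

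**Contributions and outline.** Section 2 contains the time-chaining subroutine, the aggregation theorem built on it, and a Dudley-type regret bound with few switches. Section 3 proves (1) and its deterministic counterpart. Section 4 gives a polynomial-time forecaster for Hölder classes. One lemma is proved in the appendix.

### 1.4 Definitions

The letters $C,c$ denote positive absolute constants whose values may vary. We set $m=\lceil\log_2(2T)\rceil$. We write $[z]$ for the clipping of $z$ to $[-1,1]$, which never increases the loss. By Jensen's inequality, allowing randomization does not change $R_n$.

An *expert* is a deterministic forecaster whose functions take values in $[-1,1]$. A finite set $\mathcal E$ of experts is an *$\varepsilon$-cover* of $\mathcal F$ if, for every sequence of length $T$ and every $f\in\mathcal F$, some expert predicts within $\varepsilon$ of $f(x_t)$ at all rounds.

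Let $h(\varepsilon)$ be the least $h$ for which there is an $\varepsilon$-cover with $\log|\mathcal E|\le h$ whose experts make at most $h$ switches each. The function $h$ is nonincreasing. The elements of a sup-norm net never switch, so $h(\varepsilon)$ is at most the metric entropy $\log\mathcal N_\infty(\mathcal F,\varepsilon)$.

## 2 The Lazy Aggregation forecaster

### 2.1 Preliminary: the Time-Chaining subroutine

Fix $\eta>0$ and set $V=1/(1024\,\eta m^2)$. Consider a deterministic sequence $(v_t,r_t)_{t\le n}$ in $[0,\infty)\times\mathbb R$ with $n\le T$ and $v_1+\dots+v_{n-1}<V$. The subroutine sees $v_t$, outputs a bet $a_t$, and then sees $r_t$. It does not know $n$.

Call $t$ *regular* if $v_1+\dots+v_t<V$. Only the last round can be irregular. A regular round has the position
$$
\tau_t=\frac{v_1+\dots+v_t}{V}+\frac tT\in[0,2).
$$
For $0\le\ell\le m$, split $[0,2)$ into $2^\ell$ half-open intervals of equal length, called intervals of level $\ell$. Let $S(I)$ be the sum of $r_t$ over the regular rounds with $\tau_t\in I$.

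> **Algorithm 1 (Time-Chaining).** For $\ell=0,\dots,m-1$, draw an interval $I_\ell$ of level $\ell$ uniformly at random. Let $I_\ell^-$ and $I_\ell^+$ be its left and right halves, and let $c_\ell=1+\ell/m$. At round $t$ output $a_t=\sum_{\ell<m}a_t^{(\ell)}$, where
> $$a_t^{(\ell)}=4\eta\,c_\ell\,2^\ell\,S(I_\ell^-)\,\mathbf 1\{t\text{ is regular and }\tau_t\in I_\ell^+\}.$$

Positions increase with $t$, so $S(I_\ell^-)$ is known when it is needed.

**Lemma 1.** *The sequence $(a_t)$ changes value at most $2m$ times, and*
$$
\mathbb E\sum_{t\le n}\big(a_tr_t-16\,a_t^2v_t\big)\ \ge\ \eta\Big(\sum_{t\le n}r_t\Big)^2-4\eta\sum_{t\le n}r_t^2 .
$$

**Proof.** Each $a^{(\ell)}$ is constant on an interval of rounds and zero elsewhere. This gives the first claim.

Let $B_\ell=\sum_IS(I)^2$, the sum being over the intervals of level $\ell$. Then $B_\ell-B_{\ell+1}=2\sum_IS(I^-)S(I^+)$. Averaging over $I_\ell$ and summing by parts,
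$$
\mathbb E\sum_ta_tr_t=2\eta\sum_{\ell<m}c_\ell(B_\ell-B_{\ell+1})=2\eta B_0-4\eta B_m+\frac{2\eta}m\sum_{\ell=1}^mB_\ell.\tag{3}
$$

Let $I$ have level $\ell$. If $S(I^-)\neq0$, some round has its position in $I^-$. The $v_t$ of the rounds positioned in $I^+$ then sum to at most $V|I|=V2^{1-\ell}$. Since $c_\ell\le2$,
$$
\mathbb E\sum_t\big(a_t^{(\ell)}\big)^2v_t\le2^{-\ell}\,(8\eta2^\ell)^2\,V2^{1-\ell}\sum_IS(I^-)^2\le128\,\eta^2VB_{\ell+1}.
$$
We have $a_t^2\le m\sum_\ell(a_t^{(\ell)})^2$. By the choice of $V$, it follows that $16\,\mathbb E\sum_ta_t^2v_t$ is at most the last term of (3).

Positions are at least $1/T$ apart, so an interval of level $m$ contains at most one of them. Hence $B_m$ is the sum of $r_t^2$ over the regular rounds. Finally, $(\sum_tr_t)^2\le2B_0+2r_n^2\mathbf 1\{n\text{ is irregular}\}$. Substituting these two facts in $2\eta B_0-4\eta B_m$ proves the lemma. ∎

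### 2.2 The forecaster

We are given finitely many experts and a positive prior $\pi$. Expert $i$ uses the function $f_{i,t}$ at round $t$. Let $L_{i,t}$ be its cumulative loss and $N_{i,t}$ its number of switches, up to and including round $t$.

The forecaster predicts with a rarely updated median of the experts, plus sparse random corrections. We first describe one *run* with a learning rate $\eta\le1/1280$. Within a run, rounds, losses and switches are counted from its start. Define the probability weights
$$
w_{i,t}=\pi_i\exp\!\big(-\tfrac\eta2L_{i,t-1}-2N_{i,t}\big)\big/Z_t,
$$
where $Z_t$ is the normalizing constant. Note that $Z_1=1$.

> **Algorithm 2 (one run of Lazy Aggregation).**
>
> *Phases.* The first phase starts at round 1. For a phase starting at round $s$, let $u(x)$ be the smallest median of the values $f_{i,s}(x)$ under the weights $w_{i,s}$. For $t\ge s$ set
> $$\Delta_{i,t}=f_{i,t}(x_t)-u(x_t),\qquad r_{i,t}=\big(y_t-u(x_t)\big)^2-\big(y_t-f_{i,t}(x_t)\big)^2,$$
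> $$\sigma_{i,t}=N_{i,t}-N_{i,s},\qquad z_{i,t}=\exp\Big(\frac\eta2\sum_{t'=s}^{t-1}r_{i,t'}-\frac{\sigma_{i,t}}2\Big),\qquad W_{i,t}=w_{i,s}z_{i,t}^2,$$
> $$D_t=\sum_iw_{i,s}\big(z_{i,t}^2-2z_{i,t}e^{-3\sigma_{i,t}/2}+1\big).$$
> The next phase starts at the first round $t>s$ with $D_t>1/100$.
>
> *Segments.* For each expert $i$, split the phase into consecutive segments. A segment $J$ starting at $t_0$ has the weight $\omega_J=W_{i,t_0}$. It ends at the first $t_1\ge t_0$ at which one of the following holds:
> 1. $\sum_{t=t_0}^{t_1}\Delta_{i,t}^2\ge V$;
> 2. $\eta\,\big|\sum_{t=t_0}^{t_1}r_{i,t}\big|\ge1/25$;
> 3. expert $i$ switches at round $t_1+1$;
> 4. $t_1$ is the last round of the phase.
>
> *Prediction.* Independently for each segment $J$, draw $\zeta_J$ such that $40\zeta_J$ is Poisson with mean $40\omega_J$. Run an independent copy of Algorithm 1 on $(\Delta_{i,t}^2,r_{i,t})_{t\in J}$, with outputs $a_{i,t}$. If $J(i,t)$ is the segment of expert $i$ that contains $t$, use
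> $$\hat f_t=\Big[u+\sum_i\zeta_{J(i,t)}\,(1+a_{i,t})\,(f_{i,t}-u)\Big].$$

Whether a phase or a segment starts at round $t$ is known once $x_t$ is seen. Phases, segments and weights depend only on the data, and not on the random draws.

The full forecaster has a parameter $\Phi\ge1$. Put
$$
\Gamma_0=204800\,m^2\Phi,\qquad\bar\Gamma=(m+1)(\Gamma_0+2).
$$
It performs successive runs with the rates $\eta_j=2^{-j}/1280$, $j=0,1,\dots$. A run stops after the first round at which the total weight of the segments it has opened reaches $\Gamma_0$. The experts themselves are not restarted. If the forecaster ever reaches $\lfloor(160m+161)\bar\Gamma\rfloor$ switches, it keeps its current function until the end.

**Theorem 2.** *The Lazy Aggregation forecaster makes at most $C\Phi\log^4(2T)$ switches. For every sequence, and every distribution $\nu$ on the experts such that $\mathrm{KL}(\nu\|\pi)+\sum_i\nu_iN_{i,T}\le\Phi$,*
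$$
\mathbb E\sum_{t=1}^T\big(y_t-\hat f_t(x_t)\big)^2\le\sum_i\nu_iL_{i,T}+C\Phi .
$$

Against $N\ge2$ fixed functions, this gives the optimal regret $O(\log N)$ with $O(\log N\,\log^4(2T))$ switches.

**Remark.** One may require the function to be chosen before $x_t$ is seen. It suffices to use $\hat f_{t-1}$ at round $t$, which costs at most $4$ per switch and $4$ for the first round. This only changes the logarithmic factors in (1).

**Proof (of Theorem 2).** Parts 1 to 3 concern a single run. We ignore the cap on switches until Part 4.

*Part 1: one round.* Fix a round $t$ of a phase starting at $s$, so that $D_t\le1/100$. We drop the index $t$ and write $\omega_i=\omega_{J(i,t)}$.

The bracket in the definition of $D$ equals $(z_i-1)^2$ if $\sigma_i=0$. Otherwise it is at least $z_i^2-z_i+1\ge\frac34z_i^2$. In particular $D\ge0$. By the triangle inequality in $L^2(w_s)$, every set $G$ of experts satisfies
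$$
\sum_{i\in G}W_i\le\Bigg(\sqrt{\sum_{i\in G,\ \sigma_i=0}w_{i,s}}+\frac1{10}\Bigg)^2+\frac4{300}.
$$
Since $u$ is a median, the sum under the root is at most $1/2$ for $G=\{i:\Delta_i>0\}$ and for $G=\{i:\Delta_i<0\}$. By rules 2 and 3, $\omega_i\le e^{1/25}W_i$. Therefore
$$
\sum_{\Delta_i>0}\omega_i\le\frac7{10},\qquad\sum_{\Delta_i<0}\omega_i\le\frac7{10},\qquad\sum_i\omega_i\le\frac43.\tag{4}
$$
Set $Q=\sum_i\omega_i\Delta_i^2$ and $U=\sum_i\omega_ia_i^2\Delta_i^2$. The absolute value of $\sum_i\omega_i\Delta_i$ is at most the larger of its positive and negative parts. The Cauchy–Schwarz inequality and (4) thus give
$$
\Big(\sum_i\omega_i\Delta_i\Big)^2\le\tfrac7{10}Q,\qquad\Big(\sum_i\omega_ia_i\Delta_i\Big)^2\le\tfrac43U.
$$

Let $b=\sum_i\zeta_i(1+a_i)\Delta_i$ be the correction added to $u(x_t)$. The $\zeta_i$ are independent, with mean $\omega_i$ and variance $\omega_i/40$. Using $(X+Y)^2\le\frac87X^2+8Y^2$,
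$$
\mathbb E[b^2\mid a]\le\tfrac45Q+\tfrac{32}3U+\tfrac1{20}(Q+U).
$$
Using $|a_i|\le\frac1{20}+5a_i^2$,
$$
\mathbb E\Big[\sum_i\zeta_i(1+a_i)\Delta_i^2\ \Big|\ a\Big]\ge\tfrac{19}{20}Q-5U.
$$
Before clipping, the forecaster's advantage over $u$ is $2(y_t-u(x_t))b-b^2$. Moreover $2(y_t-u(x_t))\Delta_i=r_i+\Delta_i^2$. Hence
$$
\mathbb E\Big[\big(y_t-u(x_t)\big)^2-\big(y_t-\hat f_t(x_t)\big)^2\Big]\ge\sum_i\omega_i\,\mathbb E\Big[r_i+\tfrac1{10}\Delta_i^2+a_ir_i-16a_i^2\Delta_i^2\Big].\tag{5}
$$

*Part 2: one phase.* Let the phase be $P=\{s,\dots,s'-1\}$. We evaluate $W_{i,s'}$ and $D_{s'}$ with the formulas of this phase. If $P$ ends the run, we count no expert switch at round $s'$.

For a segment $J=\{t_0,\dots,t_1\}$ of expert $i$, put $\vartheta_J=\eta\sum_{t\in J}r_{i,t}$ and $v_J=\sum_{t\in J}\Delta_{i,t}^2$. We have $r_{i,t}^2\le16\Delta_{i,t}^2$ and $64\eta\le1/20$. Sum (5) over $P$ and apply Lemma 1 to each segment. The expected advantage $A_P$ over $u$ during the phase satisfies
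$$
A_P\ge\sum_J\omega_J\Big(\frac{\vartheta_J+\vartheta_J^2}\eta+\frac{v_J}{20}\Big).
$$

Since $|r_{i,t}|\le4$, we have $|\vartheta_J|\le1/25+4\eta\le1/20$. This implies $\vartheta_J+\vartheta_J^2\ge e^{\vartheta_J}-1+\vartheta_J^2/3$. Let $\chi_J\in\{0,1\}$ indicate that rule 3 holds at $t_1$. Then $W_{i,t_1+1}=\omega_Je^{\vartheta_J-\chi_J}$, so that
$$
\omega_J(e^{\vartheta_J}-1)\ge W_{i,t_1+1}-W_{i,t_0}+\omega_J\chi_J/2.
$$
These differences telescope along the segments of each expert, and we get
$$
A_P\ge\frac{\sum_iW_{i,s'}-1}\eta+\sum_J\omega_J\Big(\frac{\vartheta_J^2}{3\eta}+\frac{\chi_J}{2\eta}+\frac{v_J}{20}\Big).\tag{6}
$$
The last bracket is at least $V/20$ whenever rule 1, 2 or 3 holds. All other segments contain round $s'-1$, so their total weight is at most $4/3$ by (4). The sum over $J$ in (6) is thus at least $V\Gamma_P/20-V/15$, where $\Gamma_P=\sum_J\omega_J$.

For the first term of (6), let
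$$
Y=\sum_iw_{i,s}z_{i,s'}e^{-3\sigma_{i,s'}/2}=\frac{Z_{s'}}{Z_s}\exp\Big(\frac\eta2\sum_{t\in P}\big(y_t-u(x_t)\big)^2\Big).
$$
Then $\sum_iW_{i,s'}-1=D_{s'}+2(Y-1)\ge D_{s'}+2\log Y$. The loss of $u$ now cancels in (6), which leaves
$$
\mathbb E\sum_{t\in P}\big(y_t-\hat f_t(x_t)\big)^2+\frac{V\Gamma_P}{20}\le\frac2\eta\log\frac{Z_s}{Z_{s'}}+\frac V{15}-\frac{D_{s'}}\eta.\tag{7}
$$

*Part 3: one run.* Let the run have $n$ rounds, cumulative loss $\hat L$, and total segment weight $\Gamma$. Every phase except the last has $D_{s'}/\eta>1/(100\eta)\ge V/15$. By Jensen's inequality,
$$
-\log Z_{n+1}\le\mathrm{KL}(\nu\|\pi)+\sum_i\nu_i\big(\tfrac\eta2L_{i,n}+2N_{i,n}\big).
$$
Summing (7) over the phases therefore gives
$$
\mathbb E\hat L-\sum_i\nu_iL_{i,n}\le\frac1\eta\Big(5\Phi-\frac{\Gamma}{20480\,m^2}\Big).\tag{8}
$$

We next count switches. The first segments of a phase have total weight one, so there are at most $\Gamma$ phases. Within a phase, only segments with $\zeta_J\neq0$ cause switches. An expert's function is constant on each of its segments, so each such segment causes at most $2m+2$ switches by Lemma 1. Including a possible switch at its first round, the run makes at most
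$$
\Gamma+(2m+2)\sum_J40\zeta_J\tag{9}
$$
switches.

*Part 4: all runs.* Let $j^*$ index the last run. For $j<j^*$ we have $\Gamma\ge\Gamma_0$, so the right-hand side of (8) is at most $-5\Phi/\eta_j$. The total excess loss is thus at most
$$
\frac{5\Phi}{\eta_{j^*}}-\sum_{j<j^*}\frac{5\Phi}{\eta_j}=6400\,\Phi.
$$
The left-hand side of (8) is at least $-4T$. Hence $2^j\le T$ for all $j<j^*$, and there are at most $m+1$ runs. By (4), each has $\Gamma\le\Gamma_0+4/3$, so the total weight of all segments is at most $\bar\Gamma$.

The sum of all the variables $40\zeta_J$ is Poisson with mean at most $40\bar\Gamma$. It exceeds $80\bar\Gamma$ with probability at most $\exp(40(e-1)\bar\Gamma-80\bar\Gamma)\le1/T$. By (9), the cap on switches alters the predictions with probability at most $1/T$. It therefore adds at most $4$ to the expected loss. ∎

### 2.3 A Dudley-type regret bound with few switches

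For $0<\alpha\le\gamma$, define
$$
\mathcal D_n(\alpha,\gamma)=1+h(\gamma)+n\alpha+\sqrt n\int_\alpha^\gamma\sqrt{h(\varepsilon)}\,d\varepsilon .
$$

**Theorem 3.** *Let $1\le n\le T$ and suppose that $\mathcal D_n=\mathcal D_n(\alpha,\gamma)$ is finite. There is a forecaster with at most $C\mathcal D_n\log^4(2T)$ switches such that, on every sequence,*
$$
\mathbb E\,\mathrm{Reg}_T(\mathcal F)\le C\,\frac Tn\,\mathcal D_n .
$$

For $n=T$ and $\alpha=1/T$, this recovers the regret bound of Gaillard and Gerchinovitz (2015) up to an absolute constant, with no extra logarithm.

**Proof.** Put $\varepsilon_k=\gamma2^{-k}$ and $h_k=h(\varepsilon_k)$, and let $\mathcal E_k$ be an $\varepsilon_k$-cover that attains $h_k$. Let $\kappa\ge0$ be the least integer with $\varepsilon_\kappa<4\alpha$. By monotonicity of $h$,
$$
\Sigma:=\sqrt n\sum_{k=1}^\kappa\varepsilon_k\sqrt{h_k}\le2\mathcal D_n .
$$
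Let $q_k=\min\{1,\varepsilon_k\sqrt{n/h_k}\}$, with $q_k=1$ if $h_k=0$. We aggregate the experts
$$
\Big[g_0+\sum_{k\in A}\frac{g_k-g_k'}{q_k}\Big],\qquad A\subseteq\{1,\dots,\kappa\},\quad g_k\in\mathcal E_k,\quad g'_k\in\mathcal E_{k-1}.
$$
Under the prior $\pi$, each $k$ belongs to $A$ independently with probability $q_k$. Given $A$, the experts appearing in the formula are independent and uniform in their covers. Choices of prior probability zero are discarded.

Fix a sequence and $f\in\mathcal F$, and let $p_k\in\mathcal E_k$ follow $f$ within $\varepsilon_k$. Let $\nu$ draw $A$ as the prior does, and then take $g_k=p_k$ and $g_k'=p_{k-1}$. Both $\mathrm{KL}(\nu\|\pi)$ and the mean number of switches under $\nu$ are at most
$$
h_0+2\sum_{k=1}^\kappa q_kh_k\le h_0+2\Sigma\le5\mathcal D_n.
$$
Before clipping, the prediction under $\nu$ has the prediction of $p_\kappa$ as its mean. Its variance is at most
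$$
\sum_{k=1}^\kappa9\varepsilon_k^2\,\frac{1-q_k}{q_k}\le\frac{9\Sigma}n.
$$
So $\sum_i\nu_iL_{i,T}$ exceeds the loss of $f$ by at most $16T\alpha+9T\Sigma/n$. We conclude by Theorem 2 with $\Phi=10\mathcal D_n$. ∎

## 3 The optimal trade-off for an arbitrary class

In this section $\mathcal F\subseteq[-1/2,1/2]^{\mathcal X}$. The margin between this range and that of the observations leaves room for noise in the lower bounds.

**Theorem 4.** *For all $1\le n\le T$ and $K\ge0$,*
$$
R(T,K)\ge\lfloor T/n\rfloor\,(R_n-4K).
$$
*Moreover, if $K\ge C(1+R_n)\log^{11/2}(2T)$, then*
$$
R(T,K)\le C\,\frac Tn\,(1+R_n)\log^{3/2}(2T).
$$

**Theorem 5.** *For $1\le K\le T$ we have $R^{\det}(T,K)\le\lceil T/K\rceil R_K$. If $\mathcal F$ is convex and $R_K\ge C\log^{3/2}(2K)$, then*
$$
R^{\det}(T,K)\ge\frac{c}{\log^{5/2}(2K)}\cdot\frac TK\,R_K .
$$

Both proofs use a gapped sequential dimension. Consider a complete binary tree whose internal nodes carry triples $(x,z^-,z^+)\in\mathcal X\times[-1/2,1/2]^2$ with $z^+-z^-\ge8\varepsilon$. A class $\mathcal G$ *shatters* this tree if, for each path from the root to a leaf, some $f\in\mathcal G$ satisfies $|f(x)-z^\pm|\le\varepsilon$ at all nodes of the path. The sign is the direction that the path takes at the node. Let $\dim_\varepsilon(\mathcal G)$ be the supremum of the depths of shattered trees, with $\dim_\varepsilon(\emptyset)=-1$.

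Call $\delta\in[1/n,1]$ *$n$-admissible* if
$$
\dim_\varepsilon(\mathcal F)\le n\delta^2/\varepsilon^2\qquad\text{for all }\varepsilon\in[\delta,\sqrt\delta].
$$

**Lemma 6.** *Let $1\le n\le T$ and $\delta\in[1/n,1]$.*

*(a) If $\delta$ is $n$-admissible, then $\mathcal D_n(9\delta,9\sqrt\delta)\le Cn\delta\log^{3/2}(2T)$.*

*(b) If it is not, then $R_n\ge n\delta/144$.*

*(c) If it is not and $\mathcal F$ is convex, then $R^{\det}(T,n)\ge c\,T\delta/\log(2n)$.*

The proof is in the appendix. The covers used in (a) are explicit. Up to logarithmic factors, Theorem 3 thus also provides the sequential version of the chaining forecaster that Gaillard and Gerchinovitz (2015) asked for.

**Proof (of Theorem 4).** *Upper bound.* Let $\delta=145(1+R_n)/n$. If $\delta>1$, the zero function has regret at most $T\le T\delta$. Otherwise $\delta$ is $n$-admissible by Lemma 6(b), and we combine Lemma 6(a) with Theorem 3.

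*Lower bound.* Let $B=\lfloor T/n\rfloor$ and take a forecaster with at most $K$ switches. We derive a forecaster for $n$ rounds as follows. It feeds each example $B$ times to the given forecaster, and outputs the clipped prediction made for the first copy.

Consider one block of $B$ copies. If no switch occurs after its first round, the given forecaster loses at least $B$ times as much as the derived one. There are at most $K$ other blocks, and the derived forecaster loses at most $4$ on each.

Fix $\iota>0$. There are a sequence of length $n$ and $f\in\mathcal F$ such that the derived forecaster has expected regret at least $R_n-\iota$ against $f$. Repeat each example $B$ times, and fill the remaining rounds with examples $(x,f(x))$. The given forecaster then has expected regret at least $B(R_n-\iota-4K)$. ∎

**Proof (of Theorem 5).** *Upper bound.* Take a forecaster $\mathcal A$ with regret at most $R_K+\iota$ at horizon $K$. The same bound holds on shorter sequences, since they can be completed with examples $(x,f(x))$.

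Split time into at most $K$ blocks of length $B=\lceil T/K\rceil$. On each block use the current prediction function of $\mathcal A$. Then feed $\mathcal A$ the example at a uniformly random position of the block; a position beyond $T$ yields no example. The expected regret against any $f$ is $B$ times that of $\mathcal A$. Averaging the functions over the random positions gives a deterministic forecaster with no larger loss, which switches only between blocks.

*Lower bound.* Apply Theorem 3 and Lemma 6(a) with horizon $K$ and $n=K$. For some absolute $C_1\ge1$, every $K$-admissible $\delta$ satisfies $R_K\le C_1K\delta\log^{3/2}(2K)$. Set
$$
\delta=\frac{R_K}{2C_1K\log^{3/2}(2K)}.
$$
This number lies in $[1/K,1]$, by the assumption on $R_K$ and because $R_K\le K$. It is not $K$-admissible, so Lemma 6(c) applies. ∎

## 4 A polynomial-time forecaster for Hölder classes

The forecaster of Theorem 3 may aggregate exponentially many experts. For Hölder classes we can work locally and keep a single random fine-scale correction.

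Let $\beta>d/2$ and $q=\lceil\beta\rceil-1$. Let $\mathcal F$ consist of the functions $[0,1]^d\to[-1/2,1/2]$ whose partial derivatives of order at most $q$ are bounded by one, and whose derivatives of order $q$ are $(\beta-q)$-Hölder with constant one. In this section, constants may depend on $\beta$ and $d$.

**Theorem 7.** *For every $1\le n\le T$, there is a forecaster that uses $T^{O(1)}$ real operations per round, makes at most $Cn^{d/(2\beta+d)}\log^5(2T)$ switches, and satisfies*
$$
\mathbb E\,\mathrm{Reg}_T(\mathcal F)\le C\,T\,n^{-2\beta/(2\beta+d)}\log(2T).
$$

By (2), this trade-off is optimal up to logarithmic factors.

**Proof.** Let $j_0=\lceil\log_2(n)/(2\beta+d)\rceil$ and $j_1=\lceil\log_2(T)/\beta\rceil$. Fix $f\in\mathcal F$. On each dyadic cube of side $2^{-j}$, let $p_j$ be the Taylor polynomial of $f$ of degree $q$ at the center, with coefficients rounded to multiples of $1/T$. Then $\|p_j-f\|_\infty\le C2^{-j\beta}$ for all $j\le j_1$.

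Fix a dyadic cube $A$ of side $2^{-j_0}$. Draw at most one dyadic subcube $I$ of $A$. For $1\le k\le j_1-j_0$, each subcube of side $2^{-j_0-k}$ receives probability
$$
q_I=\big(1-2^{-(\beta-d/2)}\big)\,2^{-k(\beta+d/2)}.
$$
These probabilities sum to at most one. On $A$, consider the random function
$$
g=p_{j_0}+\mathbf 1_I\,\frac{p_{j_0+k}-p_{j_0+k-1}}{q_I},
$$
with $g=p_{j_0}$ if no cube is drawn. Its mean is $p_{j_1}$. Its variance at any point is at most
$$
C\sum_{k\ge1}2^{-2\beta(j_0+k)}\,2^{k(\beta+d/2)}\le C2^{-2\beta j_0}.
$$

As $f$ and $I$ vary, $[g]$ ranges within an explicit list of $(2T)^{O(1)}$ functions, each specified by a cube and three rounded polynomials. On the rounds with $x_t\in A$, run Lazy Aggregation on this list, with the uniform prior and $\Phi=C\log(2T)$. Patch the resulting functions together over all cubes $A$.

Apply Theorem 2 on each cube, with $\nu$ the law of $[g]$, and sum over the $2^{j_0d}$ cubes. The number of switches is at most $C2^{j_0d}\log^5(2T)$. The expected regret is at most $C\big(2^{j_0d}\log(2T)+T2^{-2\beta j_0}+1\big)$. The claim follows from the choice of $j_0$ and from $n\le T$. ∎

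## Appendix A: Proof of Lemma 6

### A.1 Covers with few switches (part (a))

Let $\varepsilon\in[1/T,1]$ and suppose that $D=\dim_\varepsilon(\mathcal F)$ is finite. Let $\mathcal Z$ be the grid of step $\varepsilon$ in $[-1/2,1/2]$ that starts at $-1/2$. It has at most $T+1$ points. For $\mathcal G\subseteq\mathcal F$, put
$$
\mathcal G_{x,z}=\{f\in\mathcal G:|f(x)-z|\le\varepsilon\}.
$$
Call $z\in\mathcal Z$ *full* for $(\mathcal G,x)$ if $\dim_\varepsilon(\mathcal G_{x,z})=\dim_\varepsilon(\mathcal G)$. For nonempty $\mathcal G$, two full values are less than $8\varepsilon$ apart. Otherwise their trees could be joined under a new root, which would increase the dimension. Let $p_{\mathcal G}(x)$ be the smallest full value, or $0$ if there is none.

An expert is specified by at most $D$ pairs $(t,z)$ with distinct times. It starts with $\mathcal G=\mathcal F$. At a listed round $t$ it replaces $\mathcal G$ by $\mathcal G_{x_t,z}$ before predicting. It always uses the function $p_{\mathcal G}$. There are at most $(1+T|\mathcal Z|)^D\le(2T)^{2D}$ such experts, and each makes at most $D$ switches.

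Given $f$ and a sequence, choose $z_t\in\mathcal Z$ within $\varepsilon$ of $f(x_t)$. List $(t,z_t)$ exactly when $z_t$ is not full for the current class. The function $f$ stays in $\mathcal G$ and each update lowers the dimension, so at most $D$ pairs are listed. After the possible update, $z_t$ is full. Hence the prediction is within $9\varepsilon$ of $f(x_t)$, and
$$
h(9\varepsilon)\le2\dim_\varepsilon(\mathcal F)\log(2T).
$$
If $\delta$ is $n$-admissible, this gives $h(\varepsilon)\le162\,n\delta^2\varepsilon^{-2}\log(2T)$ for $\varepsilon\in[9\delta,9\sqrt\delta]$. Integrating, and using $n\delta\ge1$ and $1/\delta\le T$, proves (a). ∎

### A.2 The unconstrained lower bound (part (b))

Fix $\varepsilon\in[\delta,\sqrt\delta]$ and a shattered tree of finite depth larger than $n\delta^2/\varepsilon^2$. At a node, write $\mu=(z^++z^-)/2$ and $\lambda=(z^+-z^-)/2\in[4\varepsilon,1/2]$. A function that realizes a path through this node has $f(x)=\mu+\varphi$, where $\varphi$ has the sign of the direction taken and $|\varphi|\in[3\lambda/4,5\lambda/4]$.

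Let $k_0=\lceil\varepsilon^2/\delta^2\rceil$, so that $k_0\le n$. We descend through $\lfloor n/k_0\rfloor$ nodes. At each node we present $x$ for $k\le k_0$ rounds, with observations $\mu+\xi_t/2$, where the $\xi_t$ are independent random signs. We then move in the direction of the sign of $\sum_t\xi_t$, breaking ties arbitrarily.

In expectation, no forecaster has an advantage over $\mu$ on these rounds. The advantage of a function that realizes the path is $\varphi\sum_t\xi_t-k\varphi^2$. We choose $k$ as follows.

- If $\lambda>1/5$, take $k=1$. Then $|\varphi|\in[3/20,5/8]$, and the advantage is $|\varphi|-\varphi^2\ge1/8$.
- Otherwise take $k=\min\{k_0,\lfloor1/(25\lambda^2)\rfloor\}$. Khintchine's inequality gives $\mathbb E|\sum_t\xi_t|\ge\sqrt{k/2}$. The expected advantage is then at least
$$
\tfrac34\lambda\sqrt{k/2}-\tfrac{25}{16}k\lambda^2\ge\tfrac15\lambda\sqrt k\ge\tfrac1{36}\min\{1,\varepsilon\sqrt{k_0}\}.
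$$

In both cases the node contributes at least $\varepsilon^2/(36\delta)$. The number of nodes is at least $n/(2k_0)\ge n\delta^2/(4\varepsilon^2)$. We fill the remaining rounds with examples $(x,f(x))$, where $f$ realizes the path. The expected regret is at least $n\delta/144$. ∎

### A.3 The deterministic lower bound (part (c))

*Step 1: a tree with uniform gaps.* Take the tree of Section A.2. Give a node the color $j$ if $\lambda\in[4\varepsilon2^j,4\varepsilon2^{j+1})$. At most $M=\lceil\log_2(2n)\rceil$ colors occur.

We use a standard pigeonhole argument (see, e.g., Jung et al., 2020). Let $d_j$ be the largest depth of a complete tree of color $j$ that embeds in our tree, preserving ancestry and directions. Then $\sum_jd_j$ is at least the depth of our tree. Indeed, if the root has color $j$, apply induction to the subtree with the smaller $d_j$; the root increases this value by one. So there is a monochromatic shattered tree of depth $D\ge n\delta^2/(M\varepsilon^2)$.

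Set
$$
k=\big\lceil2\sqrt M\,\varepsilon/\delta\big\rceil,\qquad\theta=\frac\delta{648M},\qquad\Lambda=2k\theta.
$$
Since $2\le k\le3\sqrt M\varepsilon/\delta$ and $\varepsilon^2\le\delta$, we have
$$
k^2D\ge4n,\qquad\Lambda\le\varepsilon,\qquad9\Lambda^2\le\theta/2.\tag{10}
$$

In the monochromatic tree, all deviations $|\varphi|$ lie in $[3\varepsilon2^j,9\varepsilon2^j]$. Fix $f_0\in\mathcal F$. Contract all functions and all midpoints towards $f_0$ by the factor $\Lambda/(3\varepsilon2^j)$. By convexity the functions remain in $\mathcal F$. We obtain a tree of depth $D$ with nodes $(x,\mu)$, where $|\mu|\le1/2$. Each path is realized by some $f\in\mathcal F$ with $f(x)=\mu+\varphi$ at every node, where $\varphi$ has the sign of the direction taken and $\Lambda\le|\varphi|\le3\Lambda$.

*Step 2: the sequence.* Fix a deterministic forecaster with at most $n$ switches. We can simulate it, so $y_t$ may depend on its prediction at round $t$. On entering a node $(x,\mu)$, set $\rho=0$ and repeat the following.

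1. Present $x$, and let $b_t=\hat f_t(x)-\mu$.
2. If $|b_t-\rho|<\theta$, *move* $\rho$ by $\pm2\theta$ according to a fair coin. Call the resulting value $\rho_t$, whether or not it moved. In either case $|b_t-\rho_t|\ge\theta$.
3. Set $s_t=\mathrm{sign}(\rho_t-b_t)$ and $y_t=\mu+s_t/2$.

The node is complete after the first round with $|\rho_t|=\Lambda$. We then go to the child indicated by the sign of the sum of the $s_t$ at this node. The same rule sets the direction at a node that is unfinished at time $T$. Let $f$ realize a path that extends these directions. If all $D$ nodes are completed, fill the remaining rounds with examples $(x,f(x))$.

*Step 3: the tree is rarely exhausted.* A move can occur only at the first round of a node or at a switch. There are thus at most $n+D$ moves. The sum over visited nodes of $(\rho/2\theta)^2$, minus the number of moves, is a martingale starting at zero. A completed node contributes $k^2$ to this sum. By (10) and $k\ge2$, all $D$ nodes are completed with probability at most
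$$
\frac{n+D}{k^2D}\le\frac12 .
$$

*Step 4: the regret.* At a round spent in the tree, the regret against $f$ is
$$
\Big(\frac{s_t}2-b_t\Big)^2-\Big(\frac{s_t}2-\varphi\Big)^2\ge s_t(\rho_t-b_t)+s_t(\varphi-\rho_t)-9\Lambda^2\ge\frac\theta2+s_t(\varphi-\rho_t).
$$
Let $S_t$ be the partial sums of the $s_t$ within a node, and let $t^*$ be its last round. Summation by parts gives
$$
\sum_ts_t(\varphi-\rho_t)=S_{t^*}(\varphi-\rho_{t^*})+\sum_tS_{t-1}(\rho_t-\rho_{t-1}).
$$
The first term is nonnegative, because $S_{t^*}\varphi\ge\Lambda|S_{t^*}|$ and $|\rho_{t^*}|\le\Lambda$. The second term, summed over all nodes, is a martingale with mean zero.

The filling rounds contribute nonnegative regret. By Step 3, all $T$ rounds are spent in the tree with probability at least $1/2$. The expected regret is therefore at least $T\theta/4=T\delta/(2592M)$. Some outcome of the coins yields a fixed sequence with at least this regret. ∎
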